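# Characterizing Stable Attribution in Generative AI Ecosystems

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative AI (GenAI) search systems answer questions and cite sources, and publishers edit their documents to compete for these citations. Dekel, Madmon, Tennenholtz, and Kurland (2026) proved that the resulting better-response dynamics converge when attribution is linear and the response is a centroid of all the documents. We replace this sufficient condition with a characterization. In every embedding dimension of at least two, an anonymous mechanism guarantees convergence if and only if it induces exact potential games, and these mechanisms have an explicit leave-one-out form. The result allows any generation function and assumes no continuity. We use it to extend the convergence theorem to nonlinear generation and nonlinear attribution. We then classify the stable attribution functions that depend only on the documents' distances from a centroid response. With top-$k$ retrieval, only uniform attribution is stable. With a full context and positive weight on the platform's own knowledge, only linear attribution is stable. When that weight is zero, an infinite-dimensional family appears. The classification holds at almost every profile, and at every profile for continuous functions.

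## 1 Introduction

GenAI search systems compose a response from retrieved documents and attribute it to some of their publishers. Attribution brings exposure, so publishers have a reason to adapt their content. Each edit can move the response and prompt further edits. A platform designer would like to know which mechanisms make this process settle.

Dekel et al. (2026) formalized the question and examined three attribution functions: argmax, softmax, and linear. Their main theorem (their Theorem 3) shows that linear attribution induces an exact potential game when a centroid generator uses all $n$ documents. For the other combinations they give examples of non-convergence and rule out exact potentials.

Two gaps remain. First, the results concern particular families of mechanisms. Second, a game without an exact potential may still have convergent dynamics, as Madmon et al. (2025) point out. For instance, Dekel et al. obtain softmax cycles only at sufficiently large inverse temperatures, while their full-context softmax simulations converge.

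We address both gaps. Our contributions are the following:

- We characterize all anonymous mechanisms that guarantee convergence (Theorem 1). Every other anonymous mechanism admits a six-step improvement cycle between two publishers.
- We extend the theorem of Dekel et al. to a family with two free functions, one for generation and one for attribution (Theorem 2).
- We prove that under top-$k$ retrieval, an attribution function that is stable for all questions must generically ignore which documents were retrieved (Theorem 3).
- We classify the stable distance-based attribution functions (Theorem 4). In particular, we prove a converse to the theorem of Dekel et al.

## 2 Related Work

**Stability in Search and Recommendation Ecosystems.** Potential functions underlie the stable mechanisms of Ben-Porat and Tennenholtz (2018) and Yao et al. (2023). Madmon et al. (2025) introduced the linear rule for ranking against a fixed information need, and showed that non-uniform proportional rules have no exact potential. Dekel et al. (2026), the closest work to ours, replaced the fixed reference point with a generated response. Xu, Guo, and Xiong (2026) and Zhang, Wang, and Li (2026) study platform policies against citation manipulation in Stackelberg models. We know of no earlier characterization of the mechanisms that guarantee better-response convergence in these embedding models.

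**Necessity of Potentials.** Gopalakrishnan, Marden, and Wierman (2014) showed that cost-sharing rules that guarantee pure equilibria must induce a form of weighted potential game. Theorem 1 is in the same spirit. Their argument varies resources and action sets, whereas we vary only a quadratic cost. Ewerhart (2020) gives differential necessary conditions for ordinal potentials in smooth games.

Three of our ingredients are known. The link between potentials and separable relative payoffs in symmetric two-player games appears in Duersch, Oechssler, and Schipper (2010). The leave-one-out structure of constant-sum potential games is standard; see Hwang and Rey-Bellet (2020). The integral identity behind Theorem 2 is of Hermite–Genocchi type, as used in multivariate interpolation (Micchelli 1980). The new part of Theorem 1 is that convergence forces an exact potential.

## 3 Preliminaries

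**Better Responses and Dynamics.** Consider a game with utilities $u_1,\dots,u_n$, and let $x_{-i}$ denote the profile $x$ without player $i$'s action. An **$\varepsilon$-better response** is a unilateral deviation that raises the deviator's utility by more than $\varepsilon$. An **$\varepsilon$-better-response dynamics** starts at any profile and makes such deviations, one at a time, as long as one exists. It **converges** if it stops.

**Potential Games.** A function $\Psi$ is an **exact potential** if every unilateral deviation changes $\Psi$ and the deviator's utility by the same amount. We use two results of Monderer and Shapley (1996):

1. A game has an exact potential if and only if the deviators' gains sum to zero on every closed path of four unilateral deviations.
2. In an exact potential game with bounded utilities, every $\varepsilon$-better-response dynamics with $\varepsilon>0$ converges.

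## 4 The Model

We use the model of Dekel et al. (2026). Each of $n\ge2$ publishers chooses a document $x_i\in\mathcal V=[0,1]^p$. Distances are measured by $d(a,b)=\|a-b\|^2/p$, where $\|\cdot\|$ is the Euclidean norm. Given a question $q\in\mathcal V$, the platform generates a response $y(x)\in\mathcal V$. An **attribution function** then maps the profile and the response to a probability vector $r(x,y(x))\in\Delta_n$.

We call the composite map $r:\mathcal V^n\to\Delta_n$ a **mechanism**, and write $d_i=d(x_i,y(x))$. Publisher $i$ has an initial document $x_i^0\in\mathcal V$, a cost factor $\lambda_i>0$, and utility
$$u_i(x)=r_i(x)-\lambda_i\,d(x_i,x_i^0).$$

Let $T_q(x)$ be the multiset of the $k$ documents closest to $q$, with ties broken by a fixed total order on $\mathcal V$. The **centroid generator** with context size $k$, retrieval weight $\alpha\in[0,1]$, and platform belief $z\in\mathcal V$ is
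$$y(x)=\frac{\alpha}{k}\sum_{a\in T_q(x)}a+(1-\alpha)z.\tag{1}$$
The **softmax** function has $r_i\propto e^{-\beta d_i}$. The **linear** function with slope $m$ is
$$r_i=\frac1n+m\Big(\frac1{n-1}\sum_{j\ne i}d_j-d_i\Big).\tag{2}$$

**Definition 1.** A mechanism or attribution function is **anonymous** if permuting the documents permutes the scores accordingly. A mechanism is **stable** if every $\varepsilon$-better-response dynamics converges, for all initial documents, all cost factors, and all $\varepsilon>0$.

In these terms, the main theorem of Dekel et al. shows that (1) and (2) form a stable mechanism when $k=n$ and $m\in(0,1/n]$.

## 5 Learning Dynamics of Strategic Publishers

We first characterize stability in general, and then apply the characterization to full contexts, to retrieval, and to distance-based functions. Auxiliary lemmas appear in Appendix A and the proofs in Appendix B.

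### 5.1 The Stable Mechanisms

**Theorem 1.** *Let $p\ge2$ and let $r$ be an anonymous mechanism. The following are equivalent.*

*(i) The mechanism is stable.*

*(ii) Every game it induces has an exact potential.*

*(iii) There is a symmetric function $f:\mathcal V^{n-1}\to\mathbb R$ such that, for all $x$ and $i$,*
$$r_i(x)=\frac1n+f(x_{-i})-\frac1n\sum_{l=1}^n f(x_{-l}).\tag{3}$$

*When these conditions hold, $f$ is bounded and unique up to an additive constant, and an exact potential is*
$$\Psi(x)=-\frac1n\sum_l f(x_{-l})-\sum_l\lambda_l\,d(x_l,x_l^0).$$
*When they fail, there is $\varepsilon>0$ such that, for every sufficiently large common cost factor and suitable initial documents, two publishers have a cycle of six $\varepsilon$-better responses.*

*The implications (iii) $\Rightarrow$ (ii) $\Rightarrow$ (i) also hold for $p=1$.*

Thus weighted or ordinal potentials give the designer no additional anonymous stable mechanisms. The theorem makes no assumption about how the response is produced.

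### 5.2 Nonlinear Generation and Attribution

Formula (3) does not mention the response. We next construct stable mechanisms that rank publishers exactly by their relevance to a nonlinear response.

For a tuple $s$ of documents, let $\xi_s=\sum_l\theta_ls_l$, where $\theta$ is uniform on the probability simplex. Let $G$ be continuously differentiable near $\mathcal V$, with $\nabla G(\mathcal V)\subseteq\mathcal V$. For $x\in\mathcal V^n$ and $s\in\mathcal V^{n-1}$, define
$$y_G(x)=\mathbb E\,\nabla G(\xi_x),\qquad Q_G(s)=\frac1p\Big(\sum_l\|s_l\|^2-2(n-1)\,\mathbb E\,G(\xi_s)\Big).$$

**Theorem 2.** *Let the response be $y_G$. Let $\phi:\mathbb R\to\mathbb R$ be any function for which (3), with $f=\phi\circ Q_G$, gives nonnegative scores. Every $\phi$ with values in $[0,\frac1{n-1}]$ qualifies. Then:*

*(a) The mechanism induces exact potential games and is stable.*

*(b) If $\phi$ is strictly increasing, then $r_i>r_j$ if and only if $d_i<d_j$.*

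*(c) The choice $\phi(t)=\frac{mn}{n-1}t$ gives the linear function (2).*

The theorem of Dekel et al. is the case of linear $\phi$ and $\nabla G(v)=\alpha v+(1-\alpha)z$. As a nonlinear example, $\nabla G$ may apply any continuous map $[0,1]\to[0,1]$ to each coordinate.

### 5.3 Top-$k$ Retrieval

For $k<n$, Dekel et al. rule out exact potentials for linear and non-uniform proportional attribution. The obstruction turns out to be much more general.

**Definition 2.** A tuple of documents is **generic** if its documents are distinct interior points of $\mathcal V$ and distinct pairs of them have distinct perpendicular bisectors. A question is **tie-free** for the tuple if it lies on none of these bisectors.

The non-generic interior tuples lie in finitely many submanifolds of codimension $p$: either two documents coincide, or one is the reflection of another in the bisector of two further documents. For $p\ge2$, the generic tuples therefore form a connected open set of full measure.

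**Theorem 3.** *Let $p\ge2$ and $k<n$. Let the response be $Y(T_q(x))$ for an arbitrary function $Y$, and let $r$ be any anonymous attribution function. Suppose that the resulting mechanism is stable for every question. Then, at every generic profile $x$, the score vector $r(x,Y(T_q(x)))$ is the same for all tie-free questions $q$.*

Every document of a generic profile is ranked first by some tie-free question. Stability thus forces a publisher to receive the same score when she is the top result as when she is not retrieved at all.

The theorem relies on the model's assumption that attribution sees the question only through the response. A little more information removes the obstruction. For any loss $\ell:\mathcal V\to[0,1]$, take
$$f(s)=\frac{\ell(Y(T_q(s)))}{n-1}$$
in (3). By Theorem 1, this mechanism is stable for every $Y$ and every $k<n$. It rewards each retrieved document according to how much it lowers the loss of the response. Computing it requires only the retrieved set and the document ranked $k+1$.

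### 5.4 Distance-Based Attribution Functions

**Definition 3.** An attribution function is **distance-based** if $r=R(d_1,\dots,d_n)$ for a map $R:[0,1]^n\to\Delta_n$ that commutes with permutations.

This class contains the argmax, softmax, proportional, and linear functions.

**Theorem 4.** *Fix $p\ge2$ and a generator (1) with $\alpha>0$. Let $R$ be a distance-based attribution function that is stable for every question.*

*(a) If $k<n$, then $r_i=1/n$ for all $i$.*

*(b) If $k=n$ and $\alpha<1$, then $r$ is the linear function (2) for some $m\in\mathbb R$.*

*(c) If $k=n$, $\alpha=1$, and $R$ is stable in every dimension, then there is a function $\phi$ such that*
$$r_i=\frac1n+\phi(W_i)-\frac1n\sum_l\phi(W_l),\qquad W_i=\sum_l d_l-\frac{n}{n-1}\,d_i.$$

*For each question, these identities hold on an open set of profiles of full measure. If $R$ is continuous, they hold at all profiles. Conversely, in each case, a mechanism that has the stated form at all profiles is stable.*

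Part (b) is a converse to the theorem of Dekel et al. Part (c) shows that linearity ceases to be necessary at $\alpha=1$ when $n\ge3$.

The first corollary removes the large-$\beta$ restriction from their softmax cycles. The second applies to a single question, so it also covers beliefs $z$ that depend on the question.

**Corollary 1.** *Let $p\ge2$ and use (1) with $\alpha>0$. For every $\beta>0$, softmax attribution is unstable for some question. The only exception is $n=k=2$ with $\alpha=1$, where it is uniform.*

**Corollary 2.** *Let $p\ge2$ and use (1) with $\alpha>0$ and $2\le k<n$. For every fixed $q$ and $z$, no stable anonymous mechanism satisfies $r_i>r_j\iff d_i<d_j$ at all profiles.*

## 6 Concluding Remarks

For anonymous mechanisms, guaranteed convergence is equivalent to the leave-one-out form (3). With a full context, this form accommodates many generators and attribution functions. With top-$k$ retrieval, a platform that wants stable and question-sensitive attribution must use information beyond the profile and the response.

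Stability here is a worst-case requirement over costs and starting profiles. Our cycles may require large cost factors, and they need not be reachable from the initial documents. They are therefore consistent with the convergence that Dekel et al. observe in simulations. We leave open the characterization for a fixed cost factor, for dynamics started at the initial documents, and for $p=1$.

## A Auxiliary Results

Throughout this appendix $p\ge2$, and $\mathcal V^\circ$ denotes the interior of $\mathcal V$.

### A.1 Cycles and Triangles

Call a triple of distinct points of $\mathcal V$ **good** if it lies on a sphere centered in $\mathcal V^\circ$. A good triple is not collinear, so its set of equidistant points varies continuously with it. Hence goodness is preserved by small perturbations within $\mathcal V$.

For an antisymmetric function $A:\mathcal V^2\to\mathbb R$, write
$$\omega(a,b,c)=A(a,b)+A(b,c)+A(c,a).$$

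**Lemma 1.** *Let $r$ be an anonymous mechanism, fix $w\in\mathcal V^{n-2}$, and set $A(a,b)=r_1(a,b,w)-r_2(a,b,w)$. If $\omega\ne0$ on some good triple, then there are six-step cycles as described in Theorem 1.*

*Proof.* Put $g(a,b)=r_1(a,b,w)$, so that $r_2(a,b,w)=g(b,a)$. Label the triple so that $\Omega=\omega(a,c,b)>0$, and let $o\in\mathcal V^\circ$ be equidistant from its points. Keep the other publishers at $w$ and consider the cycle
$$(a,b)\to(c,b)\to(c,a)\to(b,a)\to(b,c)\to(a,c)\to(a,b).$$
The deviators' attribution gains are $g_1,g_2,g_3,g_1,g_2,g_3$, where
$$g_1=g(c,b)-g(a,b),\quad g_2=g(a,c)-g(b,c),\quad g_3=g(b,a)-g(c,a).$$
These satisfy $g_1+g_2+g_3=\Omega$. Since $c-a$ and $a-b$ are linearly independent, there is $\zeta\in\mathbb R^p$ with
$$g_1+\tfrac2p\langle c-a,\zeta\rangle=g_2+\tfrac2p\langle a-b,\zeta\rangle=\Omega/3.$$
It follows that $g_3+\frac2p\langle b-c,\zeta\rangle=\Omega/3$ as well.

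Give both publishers cost factor $\lambda$ and initial document $o+\zeta/\lambda$, which lies in $\mathcal V$ for all large $\lambda$. For $v\in\{a,b,c\}$, the cost of $v$ equals a constant minus $\frac2p\langle v,\zeta\rangle$. Every step of the cycle therefore gains exactly $\Omega/3$. ∎

**Lemma 2.** *If $A$ is antisymmetric and $\omega$ vanishes on all good triples, then there is a function $h$ with $A(a,b)=h(a)-h(b)$ for all $a,b\in\mathcal V$.*

*Proof.* **Step 1: a local identity.** Fix $a\in\mathcal V$ and $b\in\mathcal V^\circ\setminus\{a\}$. We show that $\omega(a,b,b')=0$ for all $b'$ near $b$.

The bisector of $a$ and $b$ strictly separates two points of $\mathcal V$, so it meets $\mathcal V^\circ$. Choose two distinct interior points $o_1,o_2$ on it. Since $b$ is not on the bisector, the spheres through $b$ centered at $o_1$ and $o_2$ have different tangent hyperplanes at $b$. Hence there is $\theta>0$ such that, for every small $\delta$, we can choose $e_j$ on the $j$-th sphere with $\|e_j-b\|=\delta$ and with the lines $be_1$ and $be_2$ at an angle of at least $2\theta$.

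Fix such a $\delta$ with $\delta<\|a-b\|$ and $\delta/\sin\theta<\operatorname{dist}(b,\partial\mathcal V)$. Both triples $(a,b,e_j)$ are good. Let $b'$ satisfy $0<\|b'-b\|<\delta$ and be close enough to $b$ that both triples $(a,b',e_j)$ are good.

For some $e\in\{e_1,e_2\}$, the lines $bb'$ and $be$ make an angle of at least $\theta$. By the law of sines, the triangle $(b,b',e)$ has circumradius at most $\delta/\sin\theta$, so it is good. Therefore
$$\omega(a,b,b')=\omega(a,b,e)+\omega(b,b',e)+\omega(b',a,e)=0.$$

**Step 2: one interior point.** Let $a,a'\in\mathcal V$. By Step 1, the function $b\mapsto A(a,b)-A(a',b)$ is locally constant on the connected set $\mathcal V^\circ\setminus\{a,a'\}$. Call its value $K(a,a')$. Evaluating at a common $b$ gives $K(a,a')+K(a',a'')=K(a,a'')$. Thus $K(a,a')=h(a)-h(a')$ for some $h$.

For interior $b$, the quantity $A(a,b)-h(a)+h(b)$ is consequently the same for all $a\ne b$. Call it $\sigma(b)$. Antisymmetry gives $\sigma(a)=-\sigma(b)$ for distinct interior points. Applying this to three points gives $\sigma=0$. The claim thus holds whenever at least one of the two points is interior.

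**Step 3: two boundary points.** Let $a\ne b$ lie on the boundary, and let $\mu$ be the center of the cube. The squared distance from a point $o$ to its farthest vertex is
$$\|o-\mu\|^2+\|o-\mu\|_1+p/4.$$
We choose $o\in\mathcal V^\circ$ on the bisector of $a,b$ so that this exceeds $\|o-a\|^2$. If $a,b$ are not opposite vertices, then $\|a-b\|^2<p$, and any $o$ close enough to their midpoint works. If they are opposite vertices, then $\|o-a\|^2=\|o-\mu\|^2+p/4$, and any $o\neq\mu$ works.

The segment from $o$ to its farthest vertex crosses the sphere centered at $o$ through $a,b$ at an interior point $c$. The triple $(a,b,c)$ is good, so Step 2 gives
$$A(a,b)=A(a,c)+A(c,b)=h(a)-h(b).\qquad∎$$

### A.2 Equidistant Documents

In the next two lemmas, $B$ is an open ball centered at $a_0$ and $h:B\to\mathbb R$ is arbitrary. We use the following observation. Suppose that $t_1,t_2$ are smooth functions with independent gradients at a point, and that near this point $h$ is a function of $t_1$ alone and also of $t_2$ alone. Then $h$ is constant near the point, because the image of $(t_1,t_2)$ contains a rectangle around its value there.

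**Lemma 3.** *Let $c\ne c'$. If $h(a)$ depends only on $\|a-c\|$, and also only on $\|a-c'\|$, then $h$ is constant near $a_0$.*

*Proof.* Without loss of generality $a_0\ne c$. Choose $a_1\in B$ off the line $cc'$ with $\|a_1-c\|=\|a_0-c\|$. The two distances have independent gradients at $a_1$, so $h$ is constant near $a_1$. Since $h$ depends only on the distance from $c$, it is also constant near $a_0$. ∎

**Lemma 4.** *Let $0<\eta<1$, and let $a_0-c$ and $a_0-q$ be linearly independent. Suppose that $h(a)=h(b)$ whenever $a,b\in B$ satisfy $\|a-q\|<\|b-q\|$ and are equidistant from $\eta a+(1-\eta)c$. Then $h$ is constant near $a_0$.*

*Proof.* Put the origin at $c$ and define $E(a,b)=\|b-\eta a\|^2-(1-\eta)^2\|a\|^2$. The sphere $\{b:E(a_0,b)=0\}$ passes through $a_0$, and its normal there is not parallel to $a_0-q$. It therefore has a nonempty relatively open subset $\Sigma\subset B$, close to $a_0$, on which
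$$\|b-q\|>\|a_0-q\|\quad\text{and}\quad\langle b-\eta a_0,b\rangle>0.$$
We have $\nabla_aE(a_0,b)=-2(\eta b+(1-2\eta)a_0)$. Since $\Sigma$ is not contained in a line, there are $b_1,b_2\in\Sigma$ for which these gradients are independent.

By the second displayed inequality and the implicit function theorem, the equation $E(a,tb_j)=0$ has a smooth solution $t=t_j(a)$ near $a_0$ with $t_j(a_0)=1$. The gradients of $t_1,t_2$ at $a_0$ are independent. The hypothesis gives $h(a)=h(t_j(a)b_j)$ near $a_0$ for $j=1,2$, so $h$ is constant there. ∎

### A.3 The Full-Context Centroid

Use (1) with $k=n$ and $\alpha>0$, and put $\tau=n(1-\alpha)/\alpha$. For a nonempty tuple $s$ of $|s|$ documents, define
$$c(s)=\frac{\sum_ls_l+\tau z}{|s|+\tau},\qquad Q(s)=\sum_l d(s_l,c(s))+\tau\,d(z,c(s)).$$
Then $y(x)=c(x)$. The usual formula for deleting one point from a weighted sum of squares gives
$$Q(x_{-i})=Q(x)-\frac{n}{n-\alpha}\,d_i.\tag{4}$$
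Also, $\nabla_{s_l}Q=\frac2p(s_l-c(s))$. Hence $Q$ has no critical point in
$$U=\{s\in(\mathcal V^\circ)^{n-1}:Q(s)>0\}.$$

We use the Chow–Rashevskii theorem (Montgomery 2002, Chapter 2). It states that if smooth vector fields on a connected manifold, together with their iterated Lie brackets, span every tangent space, then any two points are joined by finitely many arcs of integral curves of these fields.

**Lemma 5.** *Suppose that $f:\mathcal V^{n-1}\to\mathbb R$ is unchanged by every replacement of one document that preserves $Q$. Then $f$ is constant on each connected component of each level set of $Q$ in $U$. In particular, $f$ is locally a function of $Q$ on $U$.*

*Proof.* Choose two of the $p$ coordinates and identify their plane with $\mathbb C$. Let $v\in\mathbb C^{n-1}$ list the residuals $s_l-c(s)$ in this plane. For a skew-Hermitian matrix $H$, let $X_H$ be the vector field that equals $Hv$ in this plane and zero in the other coordinates. It preserves $Q$, because $\operatorname{Re}(v^*Hv)=0$.

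Let $E_{jl}$ denote the matrix units. The field with $H=\mathrm iE_{ll}$ moves only document $l$, so $f$ is constant along its integral curves. We show that these fields, over all $l$ and all coordinate planes, satisfy the bracket condition on the level sets.

Put $M=n-1+\tau$ and $C=I-\frac1M\mathbf 1\mathbf 1^\top$. Since $\dot v=C\dot s$,
$$[X_H,X_K]=X_{KCH-HCK}.$$
For $j\neq l$, the pair $H=\mathrm iE_{ll}$, $K=\mathrm iE_{jj}$ produces the matrix $\frac1M(E_{jl}-E_{lj})$. The pair $H=\mathrm iE_{ll}$, $K=E_{jl}-E_{lj}$ produces
$$\mathrm i\big(1-\tfrac1M\big)(E_{jl}+E_{lj})+\tfrac{2\mathrm i}{M}E_{ll}.$$
Whenever two distinct indices exist, $M\ge2$. The generated Lie algebra therefore contains $X_H$ for every skew-Hermitian $H$. If $v\ne0$, the vectors $Hv$ fill the real orthogonal complement of $v$.

At a point of $U$, the residuals are not all zero in some coordinate, say the first. Every vector orthogonal to $\nabla Q$ is a sum of vectors orthogonal to $\nabla Q$, each supported on the first coordinate and one other. Thus the Lie algebra spans the tangent space of the level set, and the Chow–Rashevskii theorem applies. The last assertion follows because $Q$ is a submersion on $U$. ∎

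## B Omitted Proofs

We repeatedly use the following consequence of (3):
$$r_i(x)-r_j(x)=f(x_{-i})-f(x_{-j}).\tag{5}$$

### Proof of Theorem 1

*(iii) $\Rightarrow$ (ii) $\Rightarrow$ (i).* Under (3), the difference $u_i-\Psi$ does not depend on $x_i$, so $\Psi$ is an exact potential. Utilities are bounded, so (ii) implies (i).

*(i) $\Rightarrow$ (ii).* Suppose that the hypothesis of Lemma 1 fails for every $w$. By Lemma 2,
$$r_1(a,b,w)-r_2(a,b,w)=h_w(a)-h_w(b).$$
Thus $r_1$ and $r_2$ have the same mixed second differences in $(a,b)$. Costs cancel on closed paths, so the gains sum to zero on every four-step closed path of publishers 1 and 2. By anonymity the same holds for every pair, and (ii) follows.

Consequently, if (ii) fails, Lemma 1 supplies the stated cycles and (i) fails.

*(ii) $\Rightarrow$ (iii).* Adding the total cost to a potential gives a potential $\Phi$ for the payoffs $r_1,\dots,r_n$. By anonymity, permuting the arguments of $\Phi$ gives another potential. After averaging, we may assume that $\Phi$ is symmetric. Then $r_i-\Phi=f(x_{-i})$ for a single symmetric function $f$. Summing over $i$ gives $\Phi=\frac1n-\frac1n\sum_lf(x_{-l})$, which yields (3).

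Finally, (5) determines the change in $f$ when one argument is replaced, and bounds it by 1. Hence $f$ is bounded and unique up to a constant. ∎

### Proof of Theorem 2

If $0\le\phi\le\frac1{n-1}$, then $r_i\ge\frac1n-\frac{n-1}{n}\cdot\frac1{n-1}=0$. Part (a) follows from Theorem 1.

Fix $i\ne j$ and parametrize the simplex by $(\theta_l)_{l\ne j}$. The uniform density is $(n-1)!$, and
$$\frac{\partial}{\partial\theta_i}G(\xi_x)=\langle x_i-x_j,\nabla G(\xi_x)\rangle.$$
Integrate first over $\theta_i$. The upper and lower endpoints lie on the faces $\theta_j=0$ and $\theta_i=0$, respectively, and each face has uniform density $(n-2)!$. Therefore
$$\langle x_i-x_j,y_G(x)\rangle=(n-1)\big(\mathbb E\,G(\xi_{x_{-j}})-\mathbb E\,G(\xi_{x_{-i}})\big).$$
Substituting into $p(d_j-d_i)=\|x_j\|^2-\|x_i\|^2+2\langle x_i-x_j,y_G(x)\rangle$ gives
$$d_j-d_i=Q_G(x_{-i})-Q_G(x_{-j}).$$
Together with (5), this proves (b). For the linear $\phi$ in (c), it turns (3) into $r_i=\frac1n+\frac m{n-1}\sum_j(d_j-d_i)$, which is (2). ∎

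### Proof of Theorem 3

Fix $o\in\mathcal V$. For each question $q$, let $f_q$ be given by Theorem 1, normalized by $f_q(o,\dots,o)=0$. We prove the following statement, which implies the theorem by (3):

$(*)$ For each generic $s\in\mathcal V^{n-1}$, the value $f_q(s)$ is the same for all $q$ that are tie-free for $s$.

For two questions $q,q'$, put $F=f_q-f_{q'}$. Equal retrieved multisets give equal responses and equal scores. By (5),
$$T_q(x)=T_{q'}(x)\quad\Longrightarrow\quad F(x_{-1})=\dots=F(x_{-n}).\tag{6}$$

**Step 1: no ties.** Let $s$ be any tuple whose distinct documents have distinct distances from $q$; repeated documents are allowed. We claim that $F(s)=0$ for all $q'$ near $q$.

Choose $e\in\mathcal V$ whose distance from $q$ differs from those of $o$ and of the documents of $s$. For $q'$ near $q$, the two questions order the documents of $s\cup\{e\}$ identically, and they order $e$ and $o$ identically. Replacing one document at a time and applying (6) gives
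$$F(s)=F(e,\dots,e)=F(o,\dots,o)=0.$$

**Step 2: one tie.** Let $s$ be generic, and let $q$ lie on exactly one of its bisectors. The tied documents $a,b$ occupy ranks $j,j+1$ in $s$. Form a profile $x$ by adding one document:

- If $j\ne k$, add a vertex of $\mathcal V$ farthest from $q$. It ranks strictly behind all interior documents.
- If $j=k$, add $q$ itself. This moves the tied pair to ranks $k+1,k+2$.

In either case, $a$ and $b$ are both retrieved or both excluded, and all other comparisons between distinct documents are strict. Hence $T_q(x)=T_{q'}(x)$ for $q'$ near $q$. Removing $a$ from $x$ leaves a tuple covered by Step 1. By (6), $F(s)=0$ for $q'$ near $q$.

**Step 3: connectedness.** For generic $s$, the map $q\mapsto f_q(s)$ is now locally constant on $\mathcal V$ minus the pairwise intersections of the bisectors of $s$. These intersections are finitely many affine subspaces of codimension two, so the remaining set is connected. This proves $(*)$. ∎

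### Proof of Theorem 4

The converse follows from Theorem 1. Take $f=0$ in (a) and $f=m\frac{n-\alpha}{n-1}Q$ in (b). In (c), take $f=\phi\circ Q$, noting that (4) gives $W_i=Q(x_{-i})$.

For necessity, observe that $d_1=d_2$ implies $r_1=r_2$. By (5),
$$d_1=d_2\text{ at }(a,b,w)\quad\Longrightarrow\quad f_q(a,w)=f_q(b,w).\tag{7}$$
When $k=n$ the question plays no role, and we write $f$ for $f_q$. In that case (4) and (7) give the hypothesis of Lemma 5.

**Part (a).** Put $\eta=\alpha/k$, and first assume $\eta<1$. For generic $s$, let $f(s)$ be the common value in $(*)$.

Let $\mathcal G$ consist of the generic $(n-1)$-tuples in which no document equals the response generated from a $k$-element subset containing it. Since $\eta<1$, this removes finitely many affine subspaces of codimension $p$. Thus $\mathcal G$ is connected, open, and of full measure.

Fix $s=(a_0,w)\in\mathcal G$. We show that $h(a)=f(a,w)$ is constant near $a_0$.

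*Case 1: some tie-free question $q$ ranks $a_0$ exactly $k$-th in $s$.* Take $a,b$ near $a_0$ with $a$ strictly closer to $q$. At the profile $(a,b,w)$, the platform retrieves $a$ and $k-1$ fixed documents. The response is therefore $\eta a+(1-\eta)c$ for a fixed point $c$. By the definition of $\mathcal G$, we have $c\ne a_0$. Perturbing $q$ without changing the ranking, we may assume that it is off the line $a_0c$. Lemma 4 applies by (7).

*Case 2: no tie-free question ranks $a_0$ exactly $k$-th.* Any two tie-free questions can be joined by a polygonal path that crosses the bisectors one at a time. Each crossing swaps two adjacent ranks. Since $a_0$ is first for questions near $a_0$, it is always among the top $k-1$.

The tuple $s$ has at least $k$ documents, and each is first for some tie-free question. Its top-$(k-1)$ set must therefore change at some crossing. We obtain two tie-free questions with top-$(k-1)$ sets $\{a_0\}\cup L$ and $\{a_0\}\cup L'$, where $L$ and $L'$ differ by one replacement. In particular, $k\ge3$ and $\eta\le1/3$.

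Under the first question, for $a,b$ near $a_0$, the response at $(a,b,w)$ is $\eta(a+b)+(1-2\eta)c$, where
$$(1-2\eta)c=\eta\sum_{e\in L}e+(1-\alpha)z.$$
Expanding gives
$$p(d_1-d_2)=(1-2\eta)\big(\|a-c\|^2-\|b-c\|^2\big).$$
By (7), near $a_0$ the value $h(a)$ depends only on $\|a-c\|$. The second question gives the same conclusion with a center $c'\ne c$. Lemma 3 applies.

In both cases, $f$ is locally constant in each argument on $\mathcal G$. It is therefore constant on every product of balls in $\mathcal G$, and hence on $\mathcal G$. By (3), the scores are uniform whenever all $x_{-i}$ lie in $\mathcal G$ and $q$ is tie-free for them.

Now assume $\eta=1$, so that $k=\alpha=1$. For generic $x$, let $\rho(x)$ be the common score vector from Theorem 3. Choosing a question near $x_j$ gives
$$\rho(x)=R\big(d(x_1,x_j),\dots,d(x_n,x_j)\big)\quad\text{for every }j.$$
For $n=2$, this reads $R(0,D)=R(D,0)$ with $D=d(x_1,x_2)$, and anonymity makes the scores uniform.

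For $n\ge3$ and each $j\ne l$, the vector $\rho$ depends on $x_l$ only through its distance from $x_j$. Lemma 3 shows that $\rho$ is locally constant in each argument. The generic profiles form a connected open set that is invariant under permutations. Thus $\rho$ is constant, and anonymity makes it uniform.

**Part (b).** Here $\tau>0$. Put the origin at $z$ and define
$$U'=\Big\{s\in(\mathcal V^\circ)^{n-1}:\sum_ls_l\ne0\Big\}.$$
This is a connected open subset of $U$ of full measure.

Fix $s\in U'$. Choose an interior document $x_1$ that is linearly independent of $\sum_ls_l$, and such that the profile $x=(x_1,s)$ has $x_1\ne c(x_{-2})$. Then $x_{-2}\in U$. By Lemma 5, there are functions $\phi,\psi$ with $f=\phi\circ Q$ near $s$ and $f=\psi\circ Q$ near $x_{-2}$.

We use two perturbations. The first moves $x_1$ alone. It fixes $t=Q(s)$ and changes $t'=Q(x_{-2})$ with nonzero derivative.

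For the second, use the residuals $v_l=x_l-y$ as coordinates. They determine the profile through $y=\frac1\tau\sum_lv_l$, and
$$Q(x)=\sum_ld_l+\frac1{\tau p}\Big\|\sum_lv_l\Big\|^2.$$
By the choice of $x_1$, the vectors $v_1$ and $y$ are linearly independent. Rotate $v_1$ slightly in their plane, keeping the other residuals fixed. This preserves every $d_l$, and hence every score, while changing $Q(x)$ with nonzero derivative. By (4), every $Q(x_{-l})$ changes by the same amount $\delta$.

Apply the first perturbation and then the second. Equation (5) gives
$$\phi(t+\delta)-\phi(t)=\psi(t'+\delta)-\psi(t')$$
for all $t'$ in an open interval and all small $\delta$. Denote the left side by $g(\delta)$. Using the identity at $t'$ and at $t'+\delta$ gives $g(\delta+\delta')=g(\delta)+g(\delta')$ for small $\delta,\delta'$. Since $f$ is bounded, $g$ is bounded near zero, and so it is linear there.

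Thus $f$ is locally an affine function of $Q$ on $U'$. As $Q$ is not constant on any open set, the coefficients are locally constant. By connectedness, $f=\kappa Q+\text{const}$ on $U'$. Whenever all $x_{-i}$ lie in $U'$, equations (3) and (4) give (2) with $m=\kappa\frac{n-1}{n-\alpha}$.

**Part (c).** If $n=2$, then $d_1=d_2$ always and the scores are uniform. Let $n\ge3$. In each dimension, normalize $f$ to vanish when all documents are at the center of the cube.

Repeating all coordinates the same number of times preserves $d$, the scores, and $Q$. By uniqueness in Theorem 1, it also preserves $f$.

Let $s,s'$ be interior tuples, possibly in different dimensions, with $Q(s)=Q(s')=t>0$. We show that $f(s)=f(s')$. After repeating coordinates, we may assume that their dimensions agree. Repeat both a further $N$ times, giving $N$ blocks of coordinates. Move from $s$ to $s'$ by interpolating linearly in one block at a time.

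Along this path, all coordinates stay in a compact subinterval of $(0,1)$ that does not depend on $N$. Moreover, $Q$ is the average of its values on the blocks, so $|Q-t|\le(n-1)/N$. At each point of the path, dilate all documents about the center of the cube by the factor $\sqrt{t/Q}$. Since $\tau=0$, this makes $Q$ equal to $t$. For large $N$ the dilated path stays interior, and it has the same endpoints.

Lemma 5 now gives $f(s)=f(s')$. Hence $f=\phi\circ Q$ on $U$, with one function $\phi$ for all dimensions. Equation (3) gives the claim whenever all $x_{-i}$ lie in $U$.

**Continuous $R$.** In (b), both sides of (2) are continuous in $x$, so the identity extends to all profiles.

In (a), fix any $x$ and $q$. Move each unretrieved document located at $q$ slightly away from $q$, and move each retrieved document slightly toward $q$. The same publishers are now retrieved with a strict gap. A further small perturbation preserves this gap and enters the set where the scores are uniform. The resulting distance vectors can be made arbitrarily close to that of $x$, so the scores at $x$ are uniform.

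In (c), $f$ is continuous by (5). If $Q(s)>0$, contracting $s$ slightly toward the center of the cube shows that $f(s)$ is the left limit of $\phi$ at $Q(s)$. If $Q(s)=0$, approaching $s$ from within $U$ shows that $f(s)$ is the right limit of $\phi$ at zero. Thus $f$ is a function of $Q$ everywhere. ∎

### Proof of Corollary 1

Let $k<n$. Take $q=z$, with exactly $k$ documents at $z$. Then $y=z$ and the softmax scores are not uniform. Since softmax is continuous, Theorem 4(a) shows that it is unstable for some question.

Let $k=n=2$ and $\alpha<1$. Then $r_1-r_2=\tanh(\beta(d_2-d_1)/2)$, and $d_2-d_1=(1-\alpha)(d(x_2,z)-d(x_1,z))$ ranges over an interval. The difference $r_1-r_2$ is not linear in $d_2-d_1$, so Theorem 4(b) gives instability.

Let $k=n\ge3$. Put the origin at $z$, set $\eta=\alpha/n$, and consider profiles $(a,b,0,\dots,0)$. We have
$$p(d_1-d_2)=(1-2\eta)(\|a\|^2-\|b\|^2),\qquad p(d_1-d_3)=(1-2\eta)\|a\|^2-2\eta\langle a,b\rangle.$$
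If the mechanism were stable, (7) and (5) would make $r_1-r_2$ a function of $\|a\|$ and $\|b\|$ alone. However,
$$r_1-r_2=\frac{1-e^{\beta(d_1-d_2)}}{1+e^{\beta(d_1-d_2)}+(n-2)e^{\beta(d_1-d_3)}}.$$
Choose linearly independent interior documents $a,b$ with different norms, and rotate $a$ slightly in their plane. This changes $\langle a,b\rangle$, and hence $r_1-r_2$, while preserving both norms. This is a contradiction. ∎

### Proof of Corollary 2

Suppose that such a mechanism exists. Then $d_1=d_2$ implies $r_1=r_2$, so (7) holds.

Choose an interior point $a_0\ne q$. Form $w$ from $k-1$ documents strictly closer to $q$ than $a_0$, together with $n-1-k$ documents at a vertex farthest from $q$. For $a,b$ near $a_0$ with $a$ strictly closer to $q$, the response at $(a,b,w)$ is $\eta a+(1-\eta)c$. Here $\eta=\alpha/k\in(0,1)$, and $c$ is determined by $z$ and the first $k-1$ documents.

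Since $k\ge2$ and $\alpha>0$, we can perturb one of these documents so that $c\ne q$. We can then perturb $a_0$ off the line $cq$. By Lemma 4, $f_q(\cdot,w)$ is constant near $a_0$. By (5), $r_1=r_2$ at $(a_0,b,w)$ for every $b$ near $a_0$.

Choose such a $b$ farther from $q$ than $a_0$, and off the sphere through $a_0$ centered at $\eta a_0+(1-\eta)c$. Then $d_1\ne d_2$ although $r_1=r_2$, a contradiction. ∎
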